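# How Little Can Q-Learning Overestimate? Sharp Lower Bounds for Adaptive Exploration in a Many-Action Bandit MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Döring et al. (2025) study $Q$-learning with step-sizes $1/\#\text{visits}$ in a bandit MDP with $k$ tied Gaussian actions. Under a condition on the visit counts, they bound the overestimation after $Nk$ episodes from below by a multiple of $\gamma\sigma\sqrt{\log k/N}$. Their experiments suggest that this carries over to $\varepsilon$-greedy exploration. We show that the logarithm does not carry over, and we find the lower bound that replaces it.

Let $k,N\to\infty$, allow any common reward law of finite variance, and require that almost all actions receive at least an $\varepsilon$-fraction of their uniform share of plays. As $\varepsilon\to0$, the smallest bias of any such exploration rule is asymptotic to $\gamma\sigma\sqrt{2\varepsilon/(\pi N)}\,\log(1/\varepsilon)$. In this limit $\varepsilon$-greedy has exactly twice the minimal bias, and no $\varepsilon$-soft rule does better. A one-line modification attains the minimum. We also find the order of the minimum for every $\varepsilon\in(0,1)$ and its sharp constant as $\varepsilon\to1$.

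## 1 Introduction

The $Q$-learning target contains a maximum of noisy estimates and is therefore biased upwards (Thrun & Schwartz, 1993; van Hasselt, 2010). The usual measure of this effect is the expected maximum of $k$ independent Gaussians, which grows like $\sqrt{\log k}$. To motivate their algorithm ADDQ, Döring et al. (2025, Proposition 2.1 and Theorem A.2) turn this into a bound on the iterates. In a bandit MDP with $k$ actions and $\mathcal N(\mu,\sigma^2)$ rewards, they bound the bias after $Nk$ episodes from below by

$$
\frac{\gamma}{\sqrt{\pi\log 2}}\,\frac{\sigma\sqrt{\log k}}{\sqrt N}.\tag{1}
$$

Their hypothesis is that the visit counts satisfy $1/n_a+1/n_{a'}\ge 2/N$ for all pairs of actions. This caps the number of plays, and $\varepsilon$-greedy exploration need not respect the cap. From experiments with up to 20 actions, they suggest that their results extend to $\varepsilon$-greedy nonetheless (their Appendix B). This article asks how much overestimation is unavoidable for an agent that must explore but is otherwise free.

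Adaptive sampling is known to affect bias. Greedy-type rules bias each individual sample mean downwards (Nie et al., 2018), whereas selecting the largest mean biases it upwards (Shin et al., 2019a). Shin et al. (2019b) give general upper bounds on the magnitude. Sharp moment bounds for the maximum (Aven, 1985; Viakhirev et al., 2026) concern centered errors, which adaptive sampling does not produce. Zhang & Xie (2026) study the bias that tied actions cause at constant step-size.

The closest work in method is that of Li et al. (2023) on ranking and selection; see also Bayati et al. (2020). Li et al. describe greedy sampling through sums of boundary-crossing times. They show that a greedy phase removes a factor $\log k$ from the budget needed to select a well-separated best action. We use their boundary-crossing idea in Lemma C.1 and Appendix F. Our question is different: we minimize the bias of the $Q$-learning iterate over all rules that explore. The answer depends on the excursions of the estimates above the boundary as well as on the crossing times.

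With step-sizes $1/\#\text{visits}$, we prove the following.

- Bound (1) fails for $\varepsilon$-greedy, already at $k=127$ when $\varepsilon=0.1$ and $\mu\ge0$. The logarithm is absent in every layered MDP with nonnegative optimal values.
- In the bandit MDP with $k,N\to\infty$, we prove lower bounds for all adaptive rules that explore at rate $\varepsilon$. They are tight up to universal constants for every $\varepsilon$, and asymptotically exact as $\varepsilon\to0$ and as $\varepsilon\to1$.
- In the same regime, skipping redundant exploratory steps halves the bias of $\varepsilon$-greedy as $\varepsilon\to0$, and no further improvement is possible.
- For Gaussian rewards and a single delayed target update, we find the exact limiting minimum for every $\varepsilon$.

## 2 Overestimation under adaptive exploration

### 2.1 The bandit MDP

We consider one side of the MDP of Döring et al.; compare Sutton & Barto (2018, Example 6.7). Each episode moves from $s_0$ to $s_1$ with reward $0$. In $s_1$ the agent plays one of $k$ actions, receives a reward, and the episode ends. Rewards are independent and have one fixed law with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The law is Gaussian only where we say so. Omitting the single action at $s_0$ from the notation, we have $Q^*(s_0)=\gamma\mu$.

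We run $Q$-learning from $Q_0=0$, with step-sizes $1/\#\text{visits}$, for episodes $t=0,\dots,n-1$, where $n=Nk$. An *exploration rule* chooses actions using past actions, past rewards and independent randomness. Let $T_a(t)$ be the number of plays of $a$ before episode $t$, and put

$$
M_t=\frac{\max_a Q_t(s_1,a)-\mu}{\sigma}.
$$

With these step-sizes, each visited $Q$-value is the average of its targets. The normalized bias is therefore

$$
\mathcal B:=\frac{\sqrt N}{\gamma\sigma}\big(\mathbb E[Q_n(s_0)]-Q^*(s_0)\big)=\frac{\sqrt N}{n}\sum_{t<n}\mathbb E M_t .
$$

Döring et al. sum over $t=1,\dots,n$ instead, which affects none of our results. In this notation, (1) reads $\mathcal B\ge\sqrt{\log k/(\pi\log2)}$.

### 2.2 Greedy steps remove the logarithm

Unequal visit counts alone do not reduce the bias. Suppose that rewards are Gaussian and the counts $T_a(t)\ge1$ are deterministic. For independent standard Gaussians $Z_a$, the function $v\mapsto\mathbb E\max_a v_aZ_a$ is convex and symmetric. Two applications of Jensen's inequality give

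$$
\mathbb EM_t\ge\Big(\frac1k\sum_aT_a(t)^{-1/2}\Big)\mathbb E\max_aZ_a\ge\sqrt{k/t}\;\mathbb E\max_aZ_a .
$$

Adaptive rules behave differently, because a greedy step resamples the very estimate that enters the target.

We state the effect for *layered* MDPs. Such an MDP has a start state $s_0$ with one action, followed by disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$ with finite action sets. Each transition leads to the next layer, and episodes end after layer $H$. Rewards have finite variance. Put

$$
\Sigma_h=\sum_{s\in\mathcal S_h}\sum_a\operatorname{Var}\big(r+\gamma V^*(s')\mid s,a\big).
$$

**Proposition 2.1.** *Consider a layered MDP with $V^*\ge0$, and run $Q$-learning from $Q_0=0$ with step-sizes $1/\#\text{visits}$. Suppose that each action is greedy with conditional probability at least $1-\varepsilon>0$ given the past. Then, for every $n\ge1$,*

$$
\mathbb E[Q_n(s_0)]-Q^*(s_0)\le\sum_{h=1}^H\Big(\frac{2\gamma}{\sqrt{1-\varepsilon}}\Big)^h\sqrt{\frac{\Sigma_h}{2n}} .
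$$

*In particular, in the bandit MDP with $\mu\ge0$ we have $\mathcal B\le\sqrt{2/(1-\varepsilon)}$ for all $k$ and $N$.*

The proof is in Appendix B. For $\mu\ge0$ it follows that $\varepsilon$-greedy violates (1), at every $N$, once $k>2^{2\pi/(1-\varepsilon)}$. For $\varepsilon=0.1$ this means $k\ge127$. At a fixed total budget $n$ the bound still grows like $\sigma\sqrt{k/n}$, which is consistent with the growth in $k$ and $\sigma$ that Döring et al. observe.

### 2.3 Two notions of exploration

A lower bound needs some requirement to explore. For $\mu\ge0$, a rule that always plays the same action has $\mathcal B\le k^{-1/2}$.

Fix $\varepsilon\in(0,1)$. A *scheme* is a sequence of exploration rules along which $k\to\infty$ and $N\to\infty$, at arbitrary relative speeds. Its rules may depend on $k$, $N$ and the reward law.

- A scheme is **$\varepsilon$-soft** if, in every episode, every action has conditional probability at least $\varepsilon/k$ given the past.
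- A scheme is **$\varepsilon$-covering** if, for all $x\in(0,1]$ and $u<\varepsilon x$,
$$
\frac1k\sum_a\mathbb P\big(T_a(\lfloor xn\rfloor)\le uN\big)\longrightarrow0 .
$$

Covering asks only that most actions have been played about $\varepsilon t/k$ times or more by time $t$. Under a soft scheme, $T_a(t)$ stochastically dominates $\operatorname{Bin}(t,\varepsilon/k)$, so soft schemes are covering. The standard example is $\varepsilon$-greedy, which plays a uniform action with probability $\varepsilon$ and a greedy action otherwise.

## 3 The smallest possible bias

### 3.1 Lazy $\varepsilon$-greedy

The following rule skips an exploratory play when the drawn action has already been played often enough. It is a randomized form of forced exploration, as used for example by Garivier & Kaufmann (2016).

> **Algorithm 1: Lazy $\varepsilon$-greedy action choice**
>
> Keep counters $U_a$, initially $0$. In each episode:
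>
> 1. With probability $1-\varepsilon$, play a greedy action.
> 2. Otherwise draw $a$ uniformly and increase $U_a$ by one. If $T_a<U_a$, play $a$. If not, play a greedy action.

By induction, $T_a(t)\ge U_a(t)\sim\operatorname{Bin}(t,\varepsilon/k)$. The rule thus guarantees the same number of plays as $\varepsilon$-greedy, and it is $\varepsilon$-covering.

### 3.2 Sharp lower bounds

In the following statements, $\liminf$ and $\limsup$ are taken along the scheme at fixed $\varepsilon$.

**Theorem 3.1.** *Let $f(\varepsilon)=\sqrt{2\varepsilon/\pi}\,\log(1/\varepsilon)$. There is a universal function $\delta(\varepsilon)$, tending to $0$ as $\varepsilon\to0$, such that the following holds in the bandit MDP.*

*(a) Every $\varepsilon$-covering scheme has $\liminf\mathcal B\ge(1-\delta(\varepsilon))f(\varepsilon)$. Lazy $\varepsilon$-greedy has $\limsup\mathcal B\le(1+\delta(\varepsilon))f(\varepsilon)$.*

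*(b) Every $\varepsilon$-soft scheme has $\liminf\mathcal B\ge(2-\delta(\varepsilon))f(\varepsilon)$. Ordinary $\varepsilon$-greedy has $\limsup\mathcal B\le(2+\delta(\varepsilon))f(\varepsilon)$.*

The proof is in Appendices D and E. Informally, the mechanism is as follows. Let $S_j$ be the sum of the first $j$ standardized rewards of an action. Exploration forces $m=\varepsilon N$ plays, which creates a positive part $\mathbb ES_m^+\approx\sqrt{m/2\pi}$. To keep the maximum small, the agent must go on playing an action whose sum is positive.

Since $S$ is a martingale, further plays do not reduce the expected positive part. They only dilute it, and the $j$-th play adds about $\sqrt{m/2\pi}/j$ to the sum of the targets. This harmonic sum runs from $j\approx\varepsilon N$ to $j\approx N/\varepsilon$, which gives $f(\varepsilon)$. A soft rule also keeps resampling actions that have already been pushed down. The walk is then reflected, and $\mathbb ES_m^+$ is replaced by $\mathbb E\max_{j\le m}S_j$, which is twice as large.

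For general $\varepsilon$, let $Z$ be a standard Gaussian and $\psi(z)=\mathbb E(Z-z)^+$. Let $z_\varepsilon>0$ be the unique solution of

$$
\varepsilon\,\psi(z)=(1-\varepsilon)z,
$$

and put $w_\varepsilon=\sqrt{2\log(1/(1-\varepsilon))}$.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$. In the bandit MDP, every $\varepsilon$-covering scheme has $\liminf\mathcal B\ge2z_\varepsilon/\sqrt\varepsilon$. Ordinary and lazy $\varepsilon$-greedy have*

$$
\limsup\mathcal B\le\frac{2w_\varepsilon}{\varepsilon}+1+\frac1{2w_\varepsilon}.
$$

*Both bounds are asymptotic to $2w_\varepsilon$ as $\varepsilon\to1$. Moreover, put*

$$
F(\varepsilon)=\sqrt\varepsilon\,\log\frac e\varepsilon\,\sqrt{\log\frac e{1-\varepsilon}} .
$$

*There are universal constants $c,C>0$ such that every $\varepsilon$-covering scheme has $\liminf\mathcal B\ge cF(\varepsilon)$, while both greedy rules have $\limsup\mathcal B\le CF(\varepsilon)$.*

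The proof is in Appendix C. For comparison, cyclic exploration with Gaussian rewards gives $\mathcal B\approx2\sqrt{2\log k}$. For $\varepsilon$ near $1$, the quantity $1/(1-\varepsilon)$ thus takes the place of the number of actions.

### 3.3 Delayed targets

Döring et al. derive (1) by comparison with an estimator that updates $s_0$ only once, after all $n$ episodes. Its normalized bias is $\mathcal B^{\rm tar}=\sqrt N\,\mathbb EM_n$. For this estimator the optimum is explicit at every exploration rate.

**Theorem 3.3.** *For Gaussian rewards and every $\varepsilon\in(0,1)$,*

$$
\inf\liminf\mathcal B^{\rm tar}=\inf\limsup\mathcal B^{\rm tar}=z_\varepsilon/\sqrt\varepsilon,
$$

*where the infima run over all $\varepsilon$-covering schemes. They are approached by rules that know neither $\mu$ nor $\sigma$.*

As $\varepsilon\to0$, this value is asymptotic to $\sqrt{\varepsilon/2\pi}$. Averaging the targets during learning therefore costs an unavoidable factor asymptotic to $2\log(1/\varepsilon)$.

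There is also a bound without any limits. Call a rule *shift-invariant* if it depends on past rewards only through their differences.

**Proposition 3.4.** *Let the rewards be Gaussian and $k\ge2$. Suppose that a shift-invariant rule satisfies $T_a(t)\ge m\ge1$ almost surely for every $a$. Then*

$$
\mathbb EM_t\ge\frac kt\sqrt{\frac{m(1-m/t)}{2\pi}} .
$$

The rules constructed for Theorem 3.3 are shift-invariant and play every action at least $\varepsilon N$ times. Hence the constant $1/\sqrt{2\pi}$ cannot be increased. Both proofs are in Appendix F.

## 4 Summary, limitations, and future work

In the many-action bandit MDP, the scale $\gamma\sigma/\sqrt N$ in (1) is unavoidable for every covering scheme. This supports the use of variance as an indicator of overestimation in ADDQ. The factor $\sqrt{\log k}$ is avoidable, and the best possible replacement depends only on the exploration rate.

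Our lower bounds concern tied actions and step-sizes $1/\#\text{visits}$. In Theorem 3.1 the limit $k,N\to\infty$ comes first, and our bound on $\delta(\varepsilon)$ decays slowly. We therefore do not claim a factor of two at practical values of $\varepsilon$. For ordinary $Q$-learning, the exact optimal constant at intermediate $\varepsilon$ remains open, as does the optimum for fixed $k$.

## A Tools from probability theory

### A.1 Random walks

Let $\xi_i$ be iid and centered with variance $v$, and let $\bar\xi_j$ be the mean of the first $j$ of them. The identity of Spitzer (1956) and the inequality of Kingman (1962) give, for $b>0$,

$$
\sum_{j\ge1}\mathbb E(\bar\xi_j-b)^+=\mathbb E\sup_{j\ge0}\sum_{i\le j}(\xi_i-b)\le\frac v{2b}.\tag{2}
$$

Now let $S_j=X_1+\dots+X_j$ have iid centered steps of variance $1$, and put $\bar X_j=S_j/j$. The central limit theorem and the limit law of the maximum (Erdős & Kac, 1946), together with boundedness in $L^2$, give

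$$
\mathbb ES_m^-\sim\sqrt{m/2\pi},\qquad\mathbb E\max_{0\le j\le m}S_j\sim\sqrt{2m/\pi}.\tag{3}
$$

The fraction of indices $j\le m$ with $S_j\le0$ converges in law to the arcsine distribution, whose distribution function is $\frac2\pi\arcsin\sqrt x\le\sqrt x$ (Erdős & Kac, 1947).

Direct integration gives $\int_0^\infty\psi=\frac14$. For $z\ge0$ it also gives $\psi(z)\le\frac12e^{-z^2/2}$ and $\int_z^\infty\psi\le\frac14e^{-z^2/2}$.

**Lemma A.1.** *For fixed $u,y>0$,*

$$
\limsup_{N\to\infty}\frac1{\sqrt N}\sum_{j\ge uN}\mathbb E\big(\bar X_j-y/\sqrt N\big)^+\le\frac{e^{-uy^2/2}}{2y}.
$$

*Proof.* By (2), the normalized sum over all $j\ge1$ is at most $\frac1{2y}=\frac2y\int_0^\infty\psi$. By the central limit theorem and Fatou's lemma, the part with $j<uN$ has lower limit at least

$$
\int_0^u\psi(y\sqrt x)\,x^{-1/2}\,dx=\frac2y\int_0^{y\sqrt u}\psi .
$$

Subtracting leaves $\frac2y\int_{y\sqrt u}^\infty\psi$. ∎

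### A.2 A typical action

In the bandit MDP, write the $j$-th reward of action $a$ as $\mu+\sigma X_j^a$, where the whole iid table $(X_j^a)$ is drawn in advance. Define $S_j^a$ and $\bar X_j^a$ as above, with $S_0^a=0$ and $\bar X_0^a=-\mu/\sigma$. Then $M_t=\max_a\bar X^a_{T_a(t)}$. We say that a play of $a$ in episode $t$ has *index* $T_a(t)$.

A quantity written without its action label refers to a uniformly random action, chosen independently of everything else. Thus $\mathbb ET(n)=N$, and covering means $\mathbb P(T(\lfloor xn\rfloor)\le uN)\to0$ for $u<\varepsilon x$.

Let $\mathcal G_j$ be generated by this random action, the randomness of the rule, the rewards of all other actions, and $X_1,\dots,X_j$. These data determine whether the action is played more than $j$ times before episode $t$. Hence $T(t)$ is a bounded $(\mathcal G_j)$-stopping time. Also, $X_{j+1}$ is independent of $\mathcal G_j$.

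From here on, $o(\cdot)$ refers to the limit along the scheme at fixed $\varepsilon$.

**The negative part is negligible.** For $t\ge1$, $M_t$ is at least the average of all $t$ standardized rewards observed so far. Listed in the order of observation, these are iid. Therefore $\mathbb EM_t^-\le t^{-1/2}$, and

$$
\mathcal B=\frac{\sqrt N}n\sum_{t<n}\mathbb EM_t^++o(1),\qquad\mathcal B^{\rm tar}=\sqrt N\,\mathbb EM_n^++o(1).\tag{4}
$$

**Charging the maximum to the action played.** Suppose that the rule is greedy with conditional probability at least $1-\varepsilon$, and let $b_t\ge0$ be deterministic. Then

$$
(1-\varepsilon)\,\mathbb E(M_t-b_t)^+\le\mathbb E\big[(M_t-b_t)^+;\ \text{play $t$ is greedy}\big].
$$

At a greedy play of $a$ with index $j$ we have $M_t=\bar X_j^a$, and each pair $(a,j)$ occurs at most once. Let $\theta_j$ be the episode of the play with index $j$. Summing over $t$ gives

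$$
\mathcal B\le\frac{\sqrt N}n\sum_{t<n}b_t+\frac1{(1-\varepsilon)\sqrt N}\,\mathbb E\sum_{1\le j<T(n)}(\bar X_j-b_{\theta_j})^++o(1).\tag{5}
$$

The $o(1)$ accounts for index $0$, whose summand is at most $|\mu|/\sigma$.

## B Layered MDPs (Proof of Proposition 2.1)

We pass the total error from layer to layer, as in the regret analysis of Jin et al. (2018). The passage uses a weak-type Hardy inequality.

Let $s_t^h$ be the state of episode $t$ in layer $h$. Put $e_t^h=\max_aQ_t(s_t^h,a)-V^*(s_t^h)$ and $e_t^{H+1}=0$. The row of $s_t^h$ does not change during episode $t$ until an action has been played there. The same row is therefore used for the target in layer $h-1$ and for the action choice in layer $h$.

Define $K_{H+1}=0$ and

$$
K_h=\frac{\sqrt{\Sigma_h/2}+2\gamma K_{h+1}}{\sqrt{1-\varepsilon}} .
$$

We show by backward induction that

$$
\sum_{t\ge0}\mathbb E(e_t^h-b)^+\le K_h^2/b\qquad\text{for all }b>0.\tag{6}
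$$

Fix $(s,a)$ in layer $h$. Its successive samples give iid centered variables $\xi_i=r_i+\gamma V^*(s_i')-Q^*(s,a)$. Let $e_i$ be the value of $e_t^{h+1}$ in the episode of its $i$-th visit. After $j\ge1$ visits,

$$
Q(s,a)-V^*(s)\le Q(s,a)-Q^*(s,a)=\bar\xi_j+\gamma\bar e_j .
$$

Before the first visit, $Q(s,a)-V^*(s)\le0$. Write $b=b_1+\gamma b_2$ with $b_1,b_2>0$. Charging each greedy play as in Section A.2 gives

$$
(1-\varepsilon)\sum_t\mathbb E(e_t^h-b)^+\le\sum_{s,a}\mathbb E\sum_j\big[(\bar\xi_j-b_1)^++\gamma(\bar e_j-b_2)^+\big],
$$

where $j\ge1$ runs over the visit counts that are reached. By (2), the first terms contribute at most $\Sigma_h/(2b_1)$.

If $\bar e_j>\lambda>0$, then $j\lambda/2<\sum_i(e_i-\lambda/2)^+$. Hence

$$
\#\{j:\bar e_j>\lambda\}\le\frac2\lambda\sum_i(e_i-\lambda/2)^+ .
$$

When we sum this over $(s,a)$, each $e_t^{h+1}$ appears once. By induction, the expectation of the sum is at most $4K_{h+1}^2/\lambda^2$. Integrating over $\lambda>b_2$ shows that the second terms contribute at most $4\gamma K_{h+1}^2/b_2$. Finally,

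$$
\inf_{b_1+\gamma b_2=b}\Big(\frac{\Sigma_h}{2b_1}+\frac{4\gamma K_{h+1}^2}{b_2}\Big)=\frac{\big(\sqrt{\Sigma_h/2}+2\gamma K_{h+1}\big)^2}{b},
$$

which proves (6).

The bias at $s_0$ equals $\frac\gamma n\sum_{t<n}\mathbb Ee_t^1$. By (6) it is at most $\gamma\inf_{b>0}\big(b+K_1^2/(bn)\big)=2\gamma K_1/\sqrt n$. Expanding the recursion for $K_1$ gives the claim. In the bandit MDP, $H=1$ and $\Sigma_1=k\sigma^2$. ∎

## C Bounds for every exploration rate (Proof of Theorem 3.2)

Put $g(z)=1+\psi(z)/z$. This function decreases continuously and strictly from $\infty$ to $1$, and $g(z_\varepsilon)=1/\varepsilon$. For $u,y>0$ define

$$
\tau_a(u,y)=\inf\{j\ge\lceil uN\rceil:\bar X_j^a\le y/\sqrt N\}.
$$

These variables are iid over $a$. By Donsker's theorem, $\tau_a(u,y)/N$ converges in law to $\tau^*=\inf\{x\ge u:B_x\le yx\}$, where $B$ is a Brownian motion. A Brownian motion with drift $-y$ needs expected time $d/y$ to descend a distance $d$. Hence

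$$
\mathbb E\tau^*=u+\mathbb E(B_u-yu)^+/y=u\,g(y\sqrt u).\tag{7}
$$

**Lemma C.1.** *For every $\varepsilon$-covering scheme, every $x\in(0,1]$ and every $y<z_\varepsilon/\sqrt{\varepsilon x}$,*

$$
\mathbb P\big(\sqrt N M_{\lfloor xn\rfloor}\le y\big)\to0 .
$$

*Proof.* We may assume $y>0$. At $u=\varepsilon x$ the value (7) exceeds $x$. We can therefore choose $u\in(0,\varepsilon x)$ and $K<\infty$ with $\mathbb E(\tau^*\wedge K)>x$.

Let $t=\lfloor xn\rfloor$. If $\sqrt NM_t\le y$, then every action with $T_a(t)>uN$ has $T_a(t)\ge\tau_a(u,y)$. On this event,

$$
x\ge\frac1k\sum_a\frac{T_a(t)}N\ge\frac1k\sum_a\Big(\frac{\tau_a(u,y)}N\wedge K\Big)-\frac Kk\,\#\{a:T_a(t)\le uN\}.
$$

By Chebyshev's inequality and covering, the right side converges in probability to $\mathbb E(\tau^*\wedge K)>x$. ∎

*Proof of Theorem 3.2.*

**Step 1: Lower bound.** Equation (4), Lemma C.1 and Fatou's lemma give

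$$
\liminf\mathcal B\ge\int_0^1\frac{z_\varepsilon}{\sqrt{\varepsilon x}}\,dx=\frac{2z_\varepsilon}{\sqrt\varepsilon}.
$$

**Step 2: Upper bound.** Write $w=w_\varepsilon$, so that $e^{-w^2/2}=1-\varepsilon$. Apply (5) with $b_t=\frac w\varepsilon\sqrt{k/(t+1)}$. The first term of (5) is at most $2w/\varepsilon$.

For $t<n$ we have $b_t\ge w/(\varepsilon\sqrt N)$. By Lemma A.1, the indices $j\ge\varepsilon^2N$ contribute at most $1/(2w)+o(1)$ to (5).

Now let $1\le j<\varepsilon^2N$. If $\theta_j+1\le jk/\varepsilon^2$, then $b_{\theta_j}\ge w/\sqrt j$. Otherwise the event $\{T(\lfloor jk/\varepsilon^2\rfloor)\le j\}$ occurs. Call its probability $p_j$. By Cauchy–Schwarz, the expected summand is at most

$$
j^{-1/2}\Big(\mathbb E\big(S_j/\sqrt j-w\big)^++\sqrt{p_j}\Big).
$$

The expectation inside the brackets tends to $\psi(w)$ as $j\to\infty$. For each $u\in(0,\varepsilon^2)$, covering with $x=u/\varepsilon^2$ gives $p_{\lceil uN\rceil}\to0$, because $u<\varepsilon x$. By dominated convergence, these indices contribute at most

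$$
\frac{2\varepsilon\psi(w)}{1-\varepsilon}+o(1)\le1+o(1).
$$

**Step 3: Asymptotics and order.** As $\varepsilon\to1$ we have $z_\varepsilon\to\infty$. Since $\log(\psi(z)/z)\sim-z^2/2$ as $z\to\infty$, the defining equation gives $z_\varepsilon\sim w_\varepsilon$. This proves the asymptotic statement and the comparison with $F$ near $1$.

On compact subsets of $(0,1)$, both bounds and $F$ are continuous and positive. Near $0$ the comparison follows from Theorem 3.1, whose proof does not use this step. ∎

## D Small exploration rates: upper bounds (Proof of Theorem 3.1, first part)

Call an index $j$ *low* if $S_j\le0$. Given $m_0\ge0$, let $i_1<i_2<\cdots$ be the low indices that are at least $m_0$. They are almost surely finite stopping times. Put

$$
W_l=\sum_{r\le l}X_{i_r+1}.\tag{8}
$$

By the strong Markov property, $W$ is a random walk with the same step law as $S$, relative to the filtration $(\mathcal G_{i_{l+1}})_{l\ge0}$. The next lemma uses a discrete form of Skorokhod reflection.

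**Lemma D.1.** *Let $q=1/\sqrt{2\pi}$ for lazy $\varepsilon$-greedy and $q=\sqrt{2/\pi}$ for ordinary $\varepsilon$-greedy. With $T=T(n)$,*

$$
\mathbb ES_T^+=\mathbb ES_T^-\le(q+o(1))\sqrt{\varepsilon N}.
$$

*Proof.* The equality is optional stopping.

**Step 1: Reflection.** Let $L$ be the number of low indices in $[m_0,T)$. Since $\{L\le l\}=\{i_{l+1}\ge T\}$, it is a bounded stopping time for $W$. We claim that

$$
S_T^-\le S^-_{T\wedge m_0}+\max_{i\le T}|X_i|+\max_{0\le l\le L}W_l-W_L .
$$

This is clear if $T\le m_0$ or $S_T\ge0$. Otherwise, let $i\ge m_0$ be minimal such that all of $i,\dots,T$ are low. Then $S_T-S_i=W_L-W_{L-(T-i)}$. Either $i=m_0$, or $S_{i-1}>0$ and hence $S_i^-\le|X_i|$. This proves the claim.

For each $\eta>0$, Wald's identity and the finite variance give

$$
\mathbb E\max_{i\le T}|X_i|\le\eta\sqrt N+N\,\mathbb E\big(|X_1|-\eta\sqrt N\big)^+=(\eta+o(1))\sqrt N .
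$$

This term is therefore $o(\sqrt N)$. Also $\mathbb EW_L=0$. Split the maximum of $W$ at a deterministic index $m_1$, and apply Doob's $L^2$ inequality to the part after $m_1$. We obtain

$$
\mathbb ES_T^-\le\mathbb ES_{m_0}^-+\mathbb E\max_{0\le l\le m_1}W_l+2\sqrt{\mathbb E(L-m_1)^+}+o(\sqrt N).\tag{9}
$$

**Step 2: Counting low plays.** Let $G$ count the greedy plays of the typical action at low indices $j\ge1$. Such a play requires $M_t\le0$. By Lemma C.1 and bounded convergence,

$$
\mathbb EG\le\frac1k\sum_{t<n}\mathbb P(M_t\le0)=o(N).
$$

Let $U\sim\operatorname{Bin}(n,\varepsilon/k)$ be the number of times the action is drawn for exploration, and put $m=\lceil\varepsilon N\rceil$. Then $\mathbb E(U-m)^+\le\sqrt N$.

Ordinary $\varepsilon$-greedy makes at most $U$ non-greedy plays of the action, and we take $(m_0,m_1)=(0,m)$. The lazy rule makes non-greedy plays only at indices below $U$, and we take $(m_0,m_1)=(m,0)$. In both cases

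$$
(L-m_1)^+\le1+G+(U-m)^+,
$$

and the right side has expectation $o(N)$. Now (9) and (3) give the lemma. ∎

*Proof of the upper bounds.* Let $\varepsilon$ be small, $\Lambda=\log(1/\varepsilon)$ and $m=\lceil\varepsilon N\rceil$. Apply (5) with the constant threshold $b=\sqrt{\varepsilon/N}$. We split the expected sum over $j$ into three ranges.

- For $j\le m$ we have $\mathbb E\bar X_j^+\le1/(2\sqrt j)$. These indices contribute at most $\sqrt m$.
- For $m<j<2\Lambda N/\varepsilon$, the submartingale property gives $\mathbb E[\bar X_j^+;\,j<T]\le\mathbb ES_T^+/j$. By Lemma D.1, these indices contribute at most $(q+o(1))\sqrt{\varepsilon N}\log(2\Lambda/\varepsilon^2)$.
- By Lemma A.1, the remaining indices contribute at most $(\frac12+o(1))\sqrt{\varepsilon N}$.

Hence

$$
\limsup\mathcal B\le\sqrt\varepsilon\,\Big(1+\frac{3/2+q\log(2\Lambda/\varepsilon^2)}{1-\varepsilon}\Big).
$$

As $\varepsilon\to0$, the right side is asymptotic to $2q\sqrt\varepsilon\,\Lambda$. This equals $f(\varepsilon)$ for the lazy rule and $2f(\varepsilon)$ for the ordinary rule. ∎

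## E Small exploration rates: lower bounds (Proof of Theorem 3.1, second part)

Let $q=1/\sqrt{2\pi}$ for covering schemes and $q=\sqrt{2/\pi}$ for soft schemes. Fix a sufficiently small $\varepsilon$ and set

$$
\Lambda=\log(1/\varepsilon),\qquad b=\Lambda^4\sqrt{\varepsilon/N},\qquad m=\lfloor(1-4/\Lambda)\varepsilon N\rfloor,
$$

$$
R=\varepsilon^{-2}\Lambda^{-10},\qquad j_0=\lceil\Lambda m\rceil,\qquad J=\lfloor Rm\rfloor .
$$

Note that $b\sqrt m\le\Lambda^4\varepsilon$. We will show that each index $j\in[j_0,J]$ costs about $q\sqrt m/j$.

**Step 1: A late time at which the maximum is small.** Since $q<1$, there is nothing to prove if $\liminf\mathcal B\ge2\sqrt\varepsilon\,\Lambda$. Otherwise, pass to a subsequence that attains the lower limit. By (4) and Markov's inequality, eventually

$$
\frac1n\sum_{t<n}\mathbb P(M_t>b)\le3\Lambda^{-3}.\tag{10}
$$

Hence there is a deterministic $t_0\in[(1-1/\Lambda)n,\,n)$ such that the event $E=\{M_{t_0}\le b\}$ satisfies $\mathbb P(E^c)\le4\Lambda^{-2}$.

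Put $T=T(t_0)$. In every episode, $M_t$ is at least the standardized estimate of the action played. Thus

$$
\frac1n\sum_{t<n}\mathbb EM_t^+\ge\frac1N\sum_{j=j_0}^J\frac{\mathbb E[S_j^+;\,j<T]}j.\tag{11}
$$

Use the low indices and the walk (8) with $m_0=0$, so that $i_1=0$. Let $\kappa=i_{m+1}\ge m$ and $\tau=T\wedge\kappa$. The process $S$ is a martingale and $S^-$ is a submartingale. For $j_0\le j\le J$, optional stopping therefore gives

$$
\begin{aligned}
\mathbb E[S_j^+;\,j<T]&\ge\mathbb ES^+_{j\wedge\tau}-\mathbb E[S_\tau^+;\,\tau\le j]\\
&\ge\mathbb ES^-_{j_0\wedge\tau}-\mathbb E[S_\tau^+;\,\tau\le J].
\end{aligned}\tag{12}
$$

**Step 2: The last term of (12) is small.** The event $\{\kappa>rm\}$ means that at most $m$ indices up to $rm$ are low. The arcsine law, followed by integration, gives for each fixed $r>0$

$$
\limsup\mathbb P(\kappa>rm)\le r^{-1/2},\qquad\limsup\frac{\mathbb E(\kappa\wedge rm)}m\le2\sqrt r.\tag{13}
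$$

Let $Y=\max_{0\le i\le J\wedge\kappa}S_i$. Kolmogorov's inequality for the stopped walk gives

$$
\mathbb P(Y>x\sqrt m)\le\mathbb P(\kappa>x^2m)+\frac{\mathbb E(\kappa\wedge x^2m)}{x^2m}.
$$

By (13), the upper limit of the right side is at most $3/x$. We also have $\mathbb P(Y>x\sqrt m)\le R/x^2$ for all $N$. Integrating over $[0,1]$, $[1,R]$ and $[R,\infty)$ yields

$$
\limsup\mathbb EY/\sqrt m\le2+3\log R\le7\Lambda .
$$

The variables $Y_a$ of the $k$ actions are iid, because each depends only on its own reward sequence. By Doob's inequality, $\mathbb EY^2\le4J$. So, however $E$ depends on the rewards,

$$
\mathbb E[Y;E^c]=\mathbb E\Big[\mathbf 1_{E^c}\,\frac1k\sum_aY_a\Big]\le\mathbb P(E^c)\,\mathbb EY+\sqrt{4J/k}\le\Big(\frac{28}\Lambda+o(1)\Big)\sqrt m .
$$

If $\tau=\kappa$, then $S_\tau^+=0$. If $\tau=T\le J$, then $S_\tau^+\le b\,(J\wedge\kappa)$ on $E$, and $S_\tau^+\le Y$ on $E^c$. By (13) and the choice of $R$, we have $b\,\mathbb E(J\wedge\kappa)\le(2/\Lambda+o(1))\sqrt m$. Altogether,

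$$
\mathbb E[S_\tau^+;\,\tau\le J]\le(30/\Lambda+o(1))\sqrt m.\tag{14}
$$

**Step 3: The main term for covering schemes.** Covering with $x=1-1/\Lambda$ gives $\mathbb P(T<m)\to0$. Since $\kappa\ge m$, Cauchy–Schwarz and (3) give

$$
\mathbb ES^-_{j_0\wedge\tau}\ge\mathbb ES^-_{m\wedge\tau}\ge\mathbb ES_m^--\sqrt{m\,\mathbb P(T<m)}=\Big(\frac1{\sqrt{2\pi}}+o(1)\Big)\sqrt m.\tag{15}
$$

**Step 4: The main term for soft schemes.** For every $l\ge1$,

$$
-S_{i_{l+1}}\ge-S_{i_l}-X_{i_l+1}.
$$

Indeed, equality holds if $i_{l+1}=i_l+1$, and otherwise the right side is negative. Summing over $l=r+1,\dots,m$ and using $S_{i_{r+1}}\le0$, we get

$$
S_\kappa^-\ge\max_{0\le r\le m}(W_r-W_m).
$$

By time reversal, the right side is distributed as the maximum of the walk $-W$ up to time $m$. Its mean is asymptotic to $\sqrt{2m/\pi}$, and its second moment is at most $4m$. Hence

$$
\mathbb ES^-_{j_0\wedge\tau}\ge\Big(\sqrt{2/\pi}-2\sqrt{\mathbb P(\kappa>j_0\wedge T)}+o(1)\Big)\sqrt m.\tag{16}
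$$

It remains to bound the probability in (16). Call an episode $t<t_0$ *quiet* if $M_t\le b$. By (10) and Markov's inequality, there are at least $d=\lceil(1-2/\Lambda)n\rceil$ quiet episodes, except with probability at most $3\Lambda^{-2}$.

Let $I$ count the quiet episodes in which the typical action is played, and put $v=(1-3/\Lambda)\varepsilon N$. Whether an episode is quiet is known before its action is chosen. By softness, the plays in successive quiet episodes can be coupled to dominate independent Bernoulli$(\varepsilon/k)$ trials. Therefore

$$
\mathbb P(I\le v)\le3\Lambda^{-2}+\mathbb P\big(\operatorname{Bin}(d,\varepsilon/k)\le v\big)=3\Lambda^{-2}+o(1).
$$

The plays counted by $I$ have distinct indices $i<T$, and each satisfies $S_i\le bi$. Suppose that $I>v$ and $T<\kappa\le j_0$. Then at most $m$ of these indices are low. So at least $v-m\ge m/\Lambda$ indices $i\le j_0$ satisfy $0<S_i\le bi$. By the central limit theorem and bounded convergence,

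$$
\limsup\frac1m\sum_{i\le j_0}\mathbb P(0<S_i\le bi)\le\int_0^\Lambda\Lambda^4\varepsilon\sqrt x\,dx\le\Lambda^6\varepsilon .
$$

Markov's inequality and (13) now give

$$
\limsup\mathbb P(\kappa>j_0\wedge T)\le\Lambda^{-1/2}+3\Lambda^{-2}+\Lambda^7\varepsilon.\tag{17}
$$

**Step 5: Conclusion.** Insert (14) into (12), together with (15) for covering schemes or (16) and (17) for soft schemes. Uniformly in $j\in[j_0,J]$,

$$
\mathbb E[S_j^+;\,j<T]\ge\big(q-\delta_1(\varepsilon)-o(1)\big)\sqrt m,
$$

where $\delta_1$ is a universal function with $\delta_1(\varepsilon)\to0$ as $\varepsilon\to0$. By (4) and (11),

$$
\liminf\mathcal B\ge\big(q-\delta_1(\varepsilon)\big)\sqrt{(1-4/\Lambda)\varepsilon}\;\log(R/\Lambda).
$$

Since $\log(R/\Lambda)=2\Lambda-11\log\Lambda$, the right side is asymptotic to $2q\sqrt\varepsilon\,\Lambda$. This completes the proof of Theorem 3.1. ∎

## F Delayed targets

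### F.1 The exact optimum (Proof of Theorem 3.3)

The lower bound follows from (4) and Lemma C.1 with $x=1$.

For the upper bound, fix $\eta>0$ with $1-4\eta>\varepsilon$, and let $m=\lceil\varepsilon N\rceil$. Use the following rule.

1. Play the actions cyclically until each has $m$ plays.
2. Play greedily until the first time $\rho\ge(1-3\eta)n$ with $M_\rho=\min_{mk\le t\le\rho}M_t$. Stop this phase at time $\lceil(1-\eta)n\rceil$ at the latest.
3. Play action $1$ in all remaining episodes.

This rule is $\varepsilon$-covering and shift-invariant, and it uses neither $\mu$ nor $\sigma$.

Define $y_1>y_2$ by $\varepsilon g(y_1\sqrt\varepsilon)=1-4\eta$ and $\varepsilon g(y_2\sqrt\varepsilon)=1-2\eta$. Imagine the greedy phase continued forever. While the maximum is above a given level, no action at or below that level is played. So the first time $t\ge mk$ with $M_t\le y_i/\sqrt N$ is exactly

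$$
\Theta_i=\sum_a\tau_a(\varepsilon,y_i).
$$

For $j\ge m$, the Gaussian tail bound gives $\mathbb P(\tau_a(\varepsilon,y_i)>j)\le e^{-jy_i^2/(2N)}$. Thus $\tau_a(\varepsilon,y_i)/N$ is bounded in $L^2$, and its mean converges to the value in (7). By Chebyshev's inequality, the event

$$
A=\{\Theta_1<(1-3\eta)n<\Theta_2<(1-\eta)n\}
$$

has probability $1-O(1/k)$.

The time $\Theta_2$ is a time of running minimum. On $A$ we therefore have $\Theta_1<\rho\le\Theta_2$ and $M_\rho\le y_1/\sqrt N$. Only action $1$ changes afterwards, and it is played at least $\eta n$ times. So on $A$,

$$
M_n\le y_1/\sqrt N+\sup_{j\ge\eta n}|\bar X_j^1|.
$$

Sample means form a reverse martingale, so Doob's inequality gives $\|\sup_{j\ge l}|\bar X_j|\,\|_4=O(l^{-1/2})$. The supremum above thus has expectation $O(n^{-1/2})=o(N^{-1/2})$. The same inequality gives $\|M_n\|_4=O(k^{1/4}m^{-1/2})$. By Hölder's inequality,

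$$
\mathbb E[|M_n|;A^c]=O(k^{-1/2}m^{-1/2})=o(N^{-1/2}).
$$

Hence $\limsup\mathcal B^{\rm tar}\le y_1$. As $\eta\to0$, we have $y_1\to z_\varepsilon/\sqrt\varepsilon$. ∎

### F.2 A bound for every number of actions (Proof of Proposition 3.4)

We apply the two-population martingale of Robbins & Siegmund (1974) to one action against all the others. Let $\xi_1,\xi_2,\dots$ be the standardized rewards in the order of observation. They are iid standard Gaussians, independent of the randomness of the rule. For $r\ge1$ put

$$
D_r^a=S^a_{T_a(r)}-T_a(r)\,\bar\xi_r,\qquad v_r^a=\frac{T_a(r)\,(r-T_a(r))}r .
$$

Both vanish at $r=1$. Let $I_r$ indicate that $a$ is played in episode $r$. Direct calculation gives

$$
D^a_{r+1}-D^a_r=\frac{rI_r-T_a(r)}{r+1}\,(\xi_{r+1}-\bar\xi_r),\qquad v^a_{r+1}-v^a_r=\frac{(rI_r-T_a(r))^2}{r(r+1)} .
$$

Let $\mathcal H_r$ be generated by the randomness of the rule and the differences of $\xi_1,\dots,\xi_r$. By shift-invariance, $I_r$, $T_a(r)$ and $D_r^a$ are $\mathcal H_r$-measurable. The variable $\xi_{r+1}-\bar\xi_r$ has law $\mathcal N(0,(r+1)/r)$ and is independent of $\mathcal H_r$. So the increments of $D^a$ are conditionally centered Gaussian, with the predictable variances $v^a_{r+1}-v^a_r$.

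We may therefore realize $D^a_t$ as a Brownian motion $B$ evaluated at the bounded stopping time $v^a_t$. Since $m\le T_a(t)\le t-m$, we have $v_t^a\ge m(1-m/t)$. Optional stopping for the submartingale $B^+$ yields

$$
\mathbb E(D_t^a)^+\ge\sqrt{\frac{m(1-m/t)}{2\pi}} .
$$

Finally, $M_t\ge\bar\xi_t$ and $D_t^a\le T_a(t)(M_t-\bar\xi_t)$. Hence

$$
\sum_a(D_t^a)^+\le t\,(M_t-\bar\xi_t).
$$

Taking expectations and using $\mathbb E\bar\xi_t=0$ proves the claim. ∎
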